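# A fractional power law for the security level of networked switched systems under deception and DoS attacks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how small the mean square security level of a switched linear system can be made under a Bernoulli denial-of-service (DoS) attack and a Bernoulli deception attack of amplitude $\gamma$. Switching is time-dependent, and the initial state has norm at most $r\le\gamma$. Linear designs certify a level of order $\gamma^2$. For fully actuated, irreducible plants with joint spectral radius above one, under arbitrary switching, we determine the best level over all causal randomized controllers up to a constant factor, for all attack probabilities off one critical curve. With $L=1+\ln(\gamma/r)$ and an explicit $\eta\in(0,2)$, it has order $r^2$, $r^\eta\gamma^{2-\eta}/\sqrt L$ or $\gamma^2/L$, or it is infinite. A controller with one scalar of memory attains the first two orders. For unstable plants whose modes are only stabilizable, with deception probability below $1/2$ and enough genuine packets, the optimal exponent of $\gamma$ is found in the limit of long dwell time.

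## 1 Introduction

A switched system controlled over a network must transmit both its state and its mode. A DoS attack erases them, so the controller may act on an outdated mode. A deception attack substitutes a false state, so the controller may push the plant away from the origin. The two attacks also help each other. A false packet is normally exposed by comparison with earlier packets, and this comparison needs the mode history that DoS has erased.

Mean square security under both attacks was studied for non-switched plants by Ding et al. (2016). Zhao et al. (2024) treated switched plants, including the asynchronous behavior caused by DoS. Under matrix inequalities and a dwell time condition, their linear feedback has a security level of order $r^2+\gamma^2$ and an asymptotic bound of order $\gamma^2$. To obtain convergence, they turn the input off near the origin and switch on the basis of the true state. Later work covers quantization under DoS alone (Zhao et al., 2025) and false data injection with an auxiliary output channel (Eslami and Yu, 2026). These papers give sufficient conditions.

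Corrupted measurements have also been studied in estimation. Alessandri and Zaccarian (2018) and Fang et al. (2018) saturate the innovation at an adaptive level. Chen et al. (2022) allow adversarial values at randomly chosen times, as here, but require a power-bounded system matrix. For unstable plants, the limits imposed by erasures and by channel noise are classical (Sinopoli et al., 2004; Sahai and Mitter, 2006).

We know of no result on how the *best possible* security level depends on the attack amplitude. Is the order $\gamma^2$ necessary, and what does the lost mode information cost? The contributions are as follows.

1) A lower bound is proved for all causal controllers of an exponentially unstable plant under time-dependent switching. It holds even if the switching signal is known in advance.

2) For fully actuated, irreducible plants, the bound is attained up to a constant, logarithmic factors included, except on one critical curve of attack probabilities. No dwell time is needed, and the state converges to zero in mean square in all three finite cases.

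3) For stabilizable modes, deception probability below $1/2$ and enough genuine packets, the exponent of $\gamma$ in the lower bound is approached as the dwell time grows.

Section 2 states the problem, Section 3 the results, and Section 4 two examples. Section 5 concludes. The proofs are in the appendices.

*Notations:* $\|\cdot\|$ is the Euclidean or spectral norm, and $\mathcal B=\{y:\|y\|\le\gamma\}$. For a random variable, $\|X\|_{L^2}=(\mathbb EX^2)^{1/2}$ and $\mathbb E[X;H]=\mathbb E[X\mathbf 1_H]$. Positive constants $c,C$ may change from line to line. They never depend on $r$, $\gamma$, time, the switching signal or the attack policy. We write $F\asymp G$ if $cG\le F\le CG$.

## 2 Problem formulation

Following Zhao et al. (2024), take the plant
$$x(k+1)=A_{\sigma(k)}x(k)+B_{\sigma(k)}u(k),\qquad \|x(0)\|\le r,\tag{1}$$
with a deterministic signal $\sigma:\mathbb N\to\{1,\dots,m\}$. At time $k$ the sensor sends $(x(k),\sigma(k))$.

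**Deception attack:** With probability $\bar\alpha\in(0,1)$, the state in the packet is replaced by some $x_a(k)\in\mathcal B$. Throughout, $\gamma\ge r>0$.

**DoS attack:** Independently, with probability $\bar\beta\in[0,1)$, the whole packet is lost, whether or not it was altered.

The channel is thus described by i.i.d. variables
$$\xi(k)=\begin{cases}-1&\text{(genuine), with probability } h=(1-\bar\alpha)(1-\bar\beta),\\ \ \ \,0&\text{(lost), with probability }\bar\beta,\\ +1&\text{(forged), with probability } f=\bar\alpha(1-\bar\beta).\end{cases}$$
The received state is $y(k)$, and $\bar\sigma(k)$ is the latest received mode, initially arbitrary.

A *controller* is any measurable, causal, possibly randomized rule that computes $u(k)$ from the packets received and their arrival times. It may depend on $r$, $\gamma$ and the model. Let $\mathcal F_k$ be generated by $\xi(0),\dots,\xi(k-1)$ and the random seeds of both parties, which are independent of $\xi$. An *attack* is any choice of $\mathcal F_k$-measurable vectors $x_a(k)\in\mathcal B$.

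**Definition 1.** A signal has dwell time $\tau_d$ if consecutive switching instants are at least $\tau_d$ apart. The case $\tau_d=1$ is arbitrary switching.

**Definition 2.** The security level $\ell$ of a controller is the supremum of $\mathbb E\|x(k)\|^2$ over all $k\ge0$, all $\|x(0)\|\le r$, all attacks and all signals with dwell time $\tau_d$. Its infimum over controllers is $\ell^*(\tau_d)$.

**Remark 1.** Zhao et al. (2024) bound an augmented vector that contains the last received packet, whose size the attacker chooses. Definition 2 measures the plant state only. This change does not help a fixed linear gain $K_p$: forging the first packet when $x(0)=0$ gives $\ell\ge f\|B_pK_p\|^2\gamma^2$.

Let $\Phi_\sigma(k)=A_{\sigma(k-1)}\cdots A_{\sigma(0)}$. The joint spectral radius is $\rho=\inf_{k\ge1}\max_\sigma\|\Phi_\sigma(k)\|^{1/k}$, and $\rho_0$ denotes the largest spectral radius of a single $A_p$. Put
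$$q=1-h,\qquad Z=\bar\beta+2\sqrt{hf},\qquad L=1+\ln(\gamma/r).$$
Here $Z$ is the Bhattacharyya coefficient of a binary channel with errors and erasures. If $\bar\alpha<1/2$, then $q<Z<1$. For a growth rate $\lambda>1$, define
$$\eta=\frac{\ln(1/Z)}{\ln\lambda},\qquad
\Lambda_\lambda=\begin{cases}r^2,&\bar\alpha<\tfrac12,\ \lambda^2Z\le1,\\[2pt] r^{\eta}\gamma^{2-\eta}/\sqrt L,&\bar\alpha<\tfrac12,\ \lambda^2Z>1,\\[2pt] \gamma^2/L,&\bar\alpha\ge\tfrac12.\end{cases}\tag{2}$$
The aim is to compare $\ell^*$ with $\Lambda_\lambda$.

## 3 Main results

### 3.1 Lower bounds

**Theorem 1.** *Let $\lambda>1$. Suppose that for every $k$ some signal with dwell time $\tau_d$ satisfies $\|\Phi_\sigma(k)\|\ge\lambda^k$. Then every controller, even one that is told $\sigma$ in advance, has*
$$\ell\ge c\,\Lambda_\lambda,$$
*where $c$ depends only on $\lambda,\bar\alpha,\bar\beta$. If $q\lambda^2>1$, then $\ell=\infty$.*

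*Proof.* See Appendix A. ∎

The growth hypothesis holds with $\lambda=\rho$ for $\tau_d=1$, and with $\lambda=\rho_0$ for every $\tau_d$.

**Remark 2.** The condition $q\lambda^2>1$ is the familiar erasure obstruction (Sinopoli et al., 2004). The rest of the proof starts from Le Cam's two-point method (Tsybakov, 2009). The new difficulty is that packets outside $\mathcal B$ cannot be forged, so the controller can end the confusion by driving the state out of $\mathcal B$ at a time of its choice. The proof charges it for every such exit.

For memoryless feedback, linear or not, the exponent 2 cannot be lowered at any deception probability.

**Proposition 1.** *Let $\rho_0>1$. Suppose that $u(k)=\varphi_{\sigma(k)}(y(k))$ when a packet arrives, for arbitrary measurable maps $\varphi_p$, and that the input is held or set to zero otherwise. Then $\ell\ge c\gamma^2/L$ for every dwell time, with $c$ independent of the maps.*

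*Proof.* See Appendix B. ∎

### 3.2 Arbitrary switching

In this subsection the plant is *fully actuated*: each $B_p$ has full row rank. Choose $K_p$ with $A_p+B_pK_p=0$. Let $|\cdot|$ be a norm and $\lambda>1$ a number such that
$$|A_px|\le\lambda|x|,\qquad |x|\le\|x\|\qquad\text{for all }p,x.\tag{3}$$
The second inequality is only a normalization. For $g>1$, define
$$\theta(s,R)=\frac{s^2+R^2}{s^2+g^2R^2}\in(0,1),\qquad s\ge0,\ R>0.$$

***Strategy 1*** (for $\bar\alpha<1/2$). Let $\nu=\min\{\eta,2\}$, $g=(h/f)^{1/(2\nu)}$ and $R(0)=r$. With $\theta=\theta(|y(k)|,R(k))$, apply the following rule.

| Packet at time $k$ | $u(k)$ | $R(k+1)$ |
|---|---|---|
| none | $0$ | $\lambda R(k)$ |
| $y(k)\in\mathcal B$ | $(1-\theta)K_{\sigma(k)}y(k)$ | $\lambda g\theta R(k)$ |
| $y(k)\notin\mathcal B$ | $K_{\sigma(k)}y(k)$ | $\lambda R(k)/g$ |

***Strategy 2*** (for $\bar\alpha\ge1/2$). Draw $k_0$ uniformly from $\{0,\dots,n\}$, where $n=\lfloor\ln(\gamma/r)/(2\ln\lambda)\rfloor$. Use $u=0$ before $k_0$ and whenever no packet arrives. From $k_0$ on, answer each packet in $\mathcal B$ by an input with $|B_{\sigma(k)}u(k)|=(\lambda+2)\gamma$. Answer the first packet outside $\mathcal B$ by $u(k)=K_{\sigma(k)}y(k)$, and then stop, using $u=0$ forever.

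**Theorem 2.** *Suppose that the plant is fully actuated, (3) holds and $q\lambda^2<1$. Under arbitrary switching, the applicable strategy gives*
$$\ell\le C\Lambda_\lambda\qquad\text{and}\qquad\lim_{k\to\infty}\mathbb E\|x(k)\|^2=0.$$
*If $\bar\alpha<1/2$ and $\lambda^2Z\le1$, then $\mathbb E|x(k)|^2\le r^2(\lambda^2Z)^k$.*

*Proof.* See Appendix C. ∎

The family $\{A_p\}$ is *irreducible* if it has no common invariant subspace other than $\{0\}$ and the whole space. By the theorem of Barabanov (1988), such a family admits a norm with $\max_p|A_px|=\rho|x|$ for all $x$. Theorems 1 and 2 then both apply with $\lambda=\rho$.

**Corollary 1.** *For a fully actuated, irreducible plant with $\rho>1$,*
$$\ell^*(1)\asymp\Lambda_\rho\ \text{ if } q\rho^2<1,\qquad \ell^*(1)=\infty\ \text{ if }q\rho^2>1.$$
*The same holds if the controller is told the switching signal in advance.*

For these plants, the loss of mode information therefore costs at most a constant factor.

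**Remark 3.** The scale $R$ resembles the zoom variable of Brockett and Liberzon (2000) and the saturation level of Alessandri and Zaccarian (2018). The Lyapunov function used here is $R+|x|^2/R$. It is proportional to the reciprocal of a Cauchy density, whose link with the hyperbolic half-plane is classical (McCullagh, 1996). In that geometry, Strategy 1 takes a step of fixed length towards each packet. Packets are never compared with each other, so no mode history is needed. Strategy 2 authenticates packets through the plant input, an idea that goes back to Mo and Sinopoli (2009).

**Remark 4.** Zhao et al. (2024) leave open the case in which the mode is falsified too. If all $B_p$ are equal, Theorem 2 and Corollary 1 remain true when forged packets carry an arbitrary mode $p'$. Strategy 1 then gives $x(k+1)=A_{\sigma(k)}x(k)-(1-\theta)A_{p'}y(k)$, which satisfies (C.3), the only property of the forged state update used in the proof. The probing inputs of Strategy 2 need no mode.

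**Remark 5.** Let $\bar\alpha<1/2$ and $\lambda^2Z<1$. By Lemma 1 in Appendix C, the second row of Strategy 1 may be used for all packets, so the exponential bound needs no knowledge of $\gamma$. A disturbance $|w(k)|\le\varepsilon$ in (1) is handled by adding $\varepsilon$ to each update of $R$. This adds $2\varepsilon$ to the right side of the recursion in (C.4), and hence $\limsup_k\mathbb E|x(k)|^2\le\varepsilon^2/(1-\lambda\sqrt Z)^2$.

### 3.3 Dwell-time switching

Now assume only that each pair $(A_p,B_p)$ is stabilizable, and choose $K_p$ so that $F_p=A_p+B_pK_p$ is Schur stable.

**Theorem 3.** *Let $\rho_0>1$, $\bar\alpha<1/2$ and $q\rho_0^2<1$. For every $\nu\in(0,2]$ with $\rho_0^\nu Z<1$, there are $\tau_d$ and $C$, independent of $r$ and $\gamma$, such that*
$$\ell^*(\tau_d)\le C\,r^\nu\gamma^{2-\nu}.$$
*If $\nu=2$, the controller also gives $\mathbb E\|x(k)\|^2\le Cr^2\kappa^k$ for some $\kappa<1$.*

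*Proof.* See Appendix D, which constructs the controller. ∎

Since $\ell^*(\tau_d)$ is nonincreasing in $\tau_d$, Theorems 1 and 3 give the limiting exponent.

**Corollary 2.** *Under the assumptions of Theorem 3, for fixed $r$,*
$$\lim_{\tau_d\to\infty}\ \limsup_{\gamma\to\infty}\frac{\ln\ell^*(\tau_d)}{\ln\gamma}=\max\Big\{0,\ 2-\frac{\ln(1/Z)}{\ln\rho_0}\Big\},$$
*and the same holds with $\liminf$ in place of $\limsup$.*

## 4 Examples

The numbers below are direct evaluations of the theorems.

### 4.1 Example 1

The first example of Zhao et al. (2024) has invertible $B_1,B_2$ and
$$A_1=\begin{bmatrix}0.88&0.23\\0.84&-0.47\end{bmatrix},\qquad A_2=\begin{bmatrix}0.99&-0.08\\-0.39&-0.33\end{bmatrix}.$$
For $\bar\alpha=\bar\beta=0.13$, their design requires $\tau_d\ge8.18$ and leaves an asymptotic bound proportional to $\gamma^2$.

The norm $|x|^2=x_1^2+x_2^2/4$ satisfies (3) with $\lambda^2=1.0281$, and $Z<0.7152$. Strategy 1, with $g\approx1.61$, therefore gives
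$$\mathbb E\|x(k)\|^2\le4r^2(0.74)^k$$
for every switching signal and every $\gamma$.

The matrix $A_1A_2-A_2A_1$ is nonsingular, so the pair has no common eigenvector and is irreducible. The eigenvalues of $A_2$ and the norm above give $1.0266\le\rho^2\le1.0281$. For $\bar\beta=0.13$, Corollary 1 yields the following orders.

| $\bar\alpha$ | $(0,\,0.375]$ | $[0.38,\,0.5)$ | $[0.5,\,0.968]$ | $[0.971,\,1)$ |
|---|---|---|---|---|
| $\ell^*(1)$ | $r^2$ | $r^\eta\gamma^{2-\eta}/\sqrt L$ | $\gamma^2/L$ | $\infty$ |

### 4.2 Example 2

Let $A_1=2$, $A_2=-2$, $B_1=B_2=1$ and $\bar\alpha=\bar\beta=0.1$. No switching law stabilizes this plant with zero input, so the mixed-switching strategy of Zhao et al. (2024) is unavailable. Here $q\rho^2=0.76$ and $Z=0.64$. Hence $\ell^*(1)\asymp r^\eta\gamma^{2-\eta}/\sqrt L$ with $\eta=\log_2(25/16)\approx0.644$. By Remark 4, this persists when modes are forged. By Proposition 1, memoryless feedback cannot go below order $\gamma^2/L$.

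## 5 Conclusion

For fully actuated, irreducible plants with $\rho>1$ under arbitrary switching, the order of the optimal security level has been found whenever $q\rho^2\ne1$. It changes at $\rho^2Z=1$, at $\bar\alpha=1/2$ and at $q\rho^2=1$. For stabilizable modes, only the limiting exponent for long dwell time has been found, under the assumptions of Theorem 3. The curve $q\rho^2=1$ and the exponent at a fixed dwell time greater than one remain open in general.

## Appendix A. Proof of Theorem 1

Time $0$ gives $\ell\ge r^2$. Next fix $k$, and choose $\sigma$ and $v$ with $\|v\|=r$ and $\|\Phi_\sigma(k)v\|\ge r\lambda^k$. Let $x_a\equiv0$. With probability $q^k$, none of the first $k$ packets is genuine. The initial states $\pm v$ then produce the same inputs, so the two states at time $k$ differ by $2\Phi_\sigma(k)v$. Thus $\ell\ge r^2(q\lambda^2)^k$, which proves the last assertion.

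**Step 1: Two attacks.** Let $n=\lceil\ln(\gamma/r)/\ln\lambda\rceil$. Choose $\sigma$ and $v$ with $\|v\|=r$ and $\|\Phi_\sigma(n)v\|\ge\gamma$. Put $d(k)=2\Phi_\sigma(k)v$, and let $N\le n$ be the first time with $\|d(N)\|\ge\gamma/2$.

In experiment $\pm$, the initial state is $\pm v$ and the attacker sends $x(k)\mp d(k)$. If $\bar\alpha>1/2$, it does so with probability $1/(2\bar\alpha)$ at each opportunity, and otherwise forwards $x(k)$. Any intended value outside $\mathcal B$ is replaced by $0$. For $\bar\alpha>1/2$, redefine $h=f=(1-\bar\beta)/2$ and $Z=1$ in the rest of this appendix.

To describe both experiments together, take labels $\zeta(k)\in\{+1,-1,0\}$. Run two trajectories $x^\pm$ from $\pm v$ with a common input, so that $x^+-x^-=d$. Give the controller $x^+(k)$, $x^-(k)$ or nothing, according to $\zeta(k)$. Let $T$ be the first time that either trajectory is outside $\mathcal B$, or $N$ if that is earlier. The event $\{T=k\}$ and the states $x^\pm(k)$ depend only on the first $k$ labels and the controller's seed.

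Under $\mathbb P_\pm$, let the labels be i.i.d. and equal to $\pm1,\mp1,0$ with probabilities $h,f,\bar\beta$. Up to and including time $T$, the trajectory $x^\pm$ then reproduces experiment $\pm$. Therefore
$$\ell\ge\mathbb E_\pm\big[\|x^\pm(k)\|^2;\,T=k\big].$$

**Step 2: Change of measure.** Under $\mathbb Q$, let the labels be i.i.d. with
$$\mathbb Q(+1)=\mathbb Q(-1)=\sqrt{hf}/Z,\qquad\mathbb Q(0)=\bar\beta/Z.\tag{A.1}$$
Put $\omega=\sqrt{h/f}\ge1$ and $S_k=\sum_{j<k}\zeta(j)$. On the first $k$ labels, the density of $\mathbb P_\pm$ with respect to $\mathbb Q$ is $Z^k\omega^{\pm S_k}$. Hence
$$2\ell\ge Z^k\,\mathbb E_{\mathbb Q}\big[\omega^{S_k}\|x^+(k)\|^2+\omega^{-S_k}\|x^-(k)\|^2;\,T=k\big].$$

If $T=k<N$, one trajectory is outside $\mathcal B$ and $\|d(k)\|<\gamma/2$, so both norms exceed $\gamma/2$. Since $\omega^{S_k}+\omega^{-S_k}\ge2$,
$$\mathbb Q(T=k)\le4\ell\gamma^{-2}Z^{-k}.$$
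At time $N$ we have $\|x^+\|^2+\|x^-\|^2\ge\|d(N)\|^2/2\ge\gamma^2/8$, so
$$\mathbb E_{\mathbb Q}\big[\omega^{-|S_N|};\,T=N\big]\le16\ell\gamma^{-2}Z^{-N}.$$
Adding these inequalities gives
$$\mathbb E_{\mathbb Q}\,\omega^{-|S_N|}\le\frac{16\ell}{\gamma^2}\sum_{k=0}^{n}Z^{-k}.\tag{A.2}$$

**Step 3: Evaluation.** If $\bar\alpha\ge1/2$, then $\omega=Z=1$, and (A.2) gives $\ell\ge\gamma^2/(16(n+1))\ge c\gamma^2/L$.

Let $\bar\alpha<1/2$. Given that $j\le n$ of the first $N$ labels are nonzero, $S_N$ is a simple symmetric walk of $j$ steps. It satisfies $|S_N|\le1$ with probability at least $2^{-j}\binom{j}{\lfloor j/2\rfloor}\ge(2j+2)^{-1/2}$. Also $Z^n\ge Z(r/\gamma)^\eta$. Thus (A.2) gives
$$\ell\ge\frac{(1-Z)Z^n\gamma^2}{16\,\omega\sqrt{2n+2}}\ge c\,\frac{r^\eta\gamma^{2-\eta}}{\sqrt L}.\qquad∎$$

## Appendix B. Proof of Proposition 1

Keep a mode $p$ with $w^*A_p=aw^*$, where $|a|>1$ and $w$ is a complex unit vector. Put $s(k)=w^*x(k)$ and $U=\sup_{y\in\mathcal B}|w^*B_p\varphi_p(y)|$. If $U=\infty$, forging the first packet gives $\ell=\infty$. Otherwise, let the attacker always send a fixed $y_0\in\mathcal B$ with $|w^*B_p\varphi_p(y_0)|\ge U/2$.

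Fix $j$ with $(|a|^j-1)/(|a|+1)\ge4/(|a|-1)$. With probability $f^j$ the first $j$ packets are forged, and then
$$s(j)=a^js(0)+\frac{a^j-1}{a-1}\,w^*B_p\varphi_p(y_0).$$
The second term has modulus at least $2U/(|a|-1)$. Choose $\|x(0)\|=r$ with $|s(0)|\ge r/2$, and choose its sign so that $|s(j)|$ is at least the modulus of each term. Then $D(k)=|s(k)|-U/(|a|-1)$ satisfies $D(j)\ge|s(j)|/2\ge r/4$.

From time $j$, while the state stays in $\mathcal B$, all packets lie in $\mathcal B$. So $|s(k+1)|\ge|a||s(k)|-U$, that is, $D(k+1)\ge|a|D(k)$. On this event, the state is therefore outside $\mathcal B$ at some time in a fixed window of at most $CL$ instants. Summing $\mathbb E\|x(k)\|^2$ over the window gives $f^j\gamma^2\le CL\,\ell$. ∎

## Appendix C. Proof of Theorem 2

For $t\ge0$ and $R>0$, let $V(t,R)=R+t^2/R$. This function is increasing in $t$, homogeneous of degree one, and at least $\max\{2t,R\}$. By the Cauchy–Schwarz inequality it is subadditive in $(t,R)$.

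**Lemma 1.** *For $s,t\ge0$, $R>0$ and $\theta=\theta(s,R)$,*
$$V(\theta s,\,g\theta R)=g^{-1}V(s,R),\tag{C.1}$$
$$V\big(t+(1-\theta)s,\,g\theta R\big)\le g\,V(t,R).\tag{C.2}$$
*Moreover, $(1-\theta)s\le gR/2$.*

*Proof.* The left side of (C.1) is $\theta(g^2R^2+s^2)/(gR)=(R^2+s^2)/(gR)$. Next,
$$1-\theta=\frac{(g^2-1)R^2}{s^2+g^2R^2}.$$
This gives the last claim, because $s^2+g^2R^2\ge2gRs$. It also gives $1+(1-\theta)s^2/R^2=g^2\theta$. By the Cauchy–Schwarz inequality,
$$\big(t+(1-\theta)s\big)^2\le\big(t^2+(1-\theta)R^2\big)\,g^2\theta.$$
So the left side of (C.2) is at most $g\theta R+gt^2/R+g(1-\theta)R=gV(t,R)$. ∎

Write $X_k=|x(k)|$. By equivalence of norms, it suffices to bound $\mathbb EX_k^2$.

**Case 1: $\bar\alpha<1/2$.** Let $V_k=V(X_k,R(k))$. Without a packet, $X_{k+1}\le\lambda X_k$. A genuine packet in $\mathcal B$ gives $X_{k+1}\le\lambda\theta X_k$. A packet outside $\mathcal B$ is genuine and gives $X_{k+1}=0$. A forged packet gives
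$$X_{k+1}\le\lambda\big(X_k+(1-\theta)|y(k)|\big).\tag{C.3}$$
By Lemma 1 and the update of $R$, in all four situations
$$V_{k+1}\le\lambda g^{\xi(k)}V_k,\qquad V_0\le2r.\tag{C.4}$$
Put $S_k=\sum_{j<k}\xi(j)$ and $\Pi_k=\lambda^kg^{S_k}$. Then $X_k\le r\Pi_k$ and $R(k)\le2r\Pi_k$. The choice of $g$ gives
$$\mathbb E\,g^{\nu\xi(k)}=\bar\beta+f\sqrt{h/f}+h\sqrt{f/h}=Z.\tag{C.5}$$
If $\lambda^2Z\le1$, then $\nu=2$ and $\mathbb EX_k^2\le r^2(\lambda^2Z)^k$, as claimed.

We now use the amplitude bound. Let $M_k=\min\{r\Pi_k,\gamma\}$. After a genuine packet, $X_{k+1}\le\lambda M_k$. For a forged one, $(1-\theta)|y(k)|\le\min\{gR(k)/2,\gamma\}\le gM_k$. Hence
$$X_{k+1}\le\lambda\mathbf 1_{\{\xi(k)\ge0\}}X_k+\lambda gM_k.$$
Since $\xi(k)$ is independent of $X_k$,
$$\|X_{k+1}\|_{L^2}\le\lambda\sqrt q\,\|X_k\|_{L^2}+\lambda g\|M_k\|_{L^2},\qquad\lambda\sqrt q<1.\tag{C.6}$$
The strict Jensen inequality gives $\nu\,\mathbb E\ln(\lambda g^{\xi(k)})<\ln(\lambda^\nu Z)\le0$. So $\Pi_k\to0$ almost surely, and $\|M_k\|_{L^2}\to0$ by bounded convergence. Then (C.6) gives $\mathbb EX_k^2\to0$.

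It remains to bound the level when $\lambda^2Z>1$, that is, when $\nu=\eta<2$. Since $r^2\le C\Lambda_\lambda$, by (C.6) it suffices to show $\mathbb EM_k^2\le C\Lambda_\lambda$.

By (C.5), $\Pi_k^\eta$ is a probability density. Under it, $\xi(0),\dots,\xi(k-1)$ are i.i.d. with law (A.1). With $t=\gamma/r$ and $G(z)=\min\{z^{2-\eta},z^{-\eta}\}$,
$$\mathbb EM_k^2=r^\eta\gamma^{2-\eta}\;\mathbb E_{\mathbb Q}\,G(\Pi_k/t).$$

If $(\lambda g)^k\le\sqrt t$, then $G(\Pi_k/t)\le t^{-(2-\eta)/2}\le C/\sqrt L$.

Otherwise $k+1\ge cL$. The possible values of $\Pi_k/t$ lie on a geometric progression of ratio $g$, and the sum of $G$ over any such progression is at most $C$. With $b=\bar\beta/Z<1$, Fourier inversion gives the standard bound
$$\max_j\mathbb Q(S_k=j)\le\frac1{2\pi}\int_{-\pi}^{\pi}|b+(1-b)\cos\vartheta|^k\,d\vartheta\le\frac C{\sqrt{k+1}}.$$
So $\mathbb E_{\mathbb Q}G(\Pi_k/t)\le C/\sqrt L$ here as well.

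**Case 2: $\bar\alpha\ge1/2$.** Condition on $k_0$. For $k\le k_0$ we have $X_k\le r\lambda^n\le\sqrt{r\gamma}\le\gamma$. The packet at which Strategy 2 stops is genuine, so the state is zero afterwards.

While the strategy is probing, a genuine packet in $\mathcal B$ gives $2\gamma\le X_{k+1}\le(2\lambda+2)\gamma$. The next state is then outside $\mathcal B$, so two consecutive genuine packets force a stop. Let $I_j$ indicate that no stop has occurred before time $k_0+j$. Then $\mathbb E[I_j\mid k_0]\le(1-h^2)^{\lfloor j/2\rfloor}$, and for $k=k_0+j$,
$$X_{k+1}\le\lambda\mathbf 1_{\{\xi(k)\ge0\}}X_k+(2\lambda+2)\gamma I_j.$$
Arguing as for (C.6), we obtain $\mathbb E[X_{k_0+j}^2\mid k_0]\le C\gamma^2\kappa^j$ for some $\kappa<1$. This proves convergence. Averaging over $k_0$ gives
$$\mathbb EX_k^2\le r\gamma+\frac{C\gamma^2}{n+1}\sum_{j\ge0}\kappa^j\le\frac{C\gamma^2}{L}.\qquad∎$$

## Appendix D. Proof of Theorem 3

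Choose $\lambda>\rho_0$ with $\lambda^\nu Z<1$ and $q\lambda^2<1$. Choose norms $|\cdot|_p$ and $[\cdot]_p$ and a number $a\in(0,1)$ such that
$$|A_px|_p\le\lambda|x|_p,\qquad[F_px]_p\le a[x]_p.$$
Put $g=(h/f)^{1/(2\nu)}$, so that (C.5) holds.

The controller stores an estimate $z$ and a scale $R$, starting from $z=0$ and $R=r$. At time $k$, write $p=\sigma(k)$ and $\bar p=\bar\sigma(k-1)$. A prime marks a value after the packet is processed, and a superscript $+$ marks the next value. With a small $\delta>0$ fixed below,
$$u=K_{\bar\sigma(k)}z',\qquad z^+=F_{\bar\sigma(k)}z',\qquad R^+=\lambda R'+\delta\|z'\|.$$

- *Phase 1.* If a packet arrives, let $\theta=\theta(|y-z|_p,R)$, $z'=\theta z+(1-\theta)y$ and $R'=g\theta R$. Otherwise $z'=z$ and $R'=R$.
- *Phase 2.* This phase is used only when $\nu<2$. It begins with the first packet outside $\mathcal B$ and never ends. Such packets give $z'=y$. At all other times $z'=z$. The scale is no longer used.

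We use repeatedly that $(s+t)^\nu\le(1+\epsilon)s^\nu+C_\epsilon t^\nu$ for $s,t\ge0$. The Lyapunov values $J^+$ and $W^+$ below are computed with the plant mode kept at $p$. Switches are accounted for afterwards.

**Step 1: Phase 1, run forever.** Let $e=x-z$, $e'=x-z'$ and $V=V(|e|_p,R)$. Lemma 1 gives $V(|e'|_p,R')\le g^{\xi}V$. Hence $|z'-z|_p\le|e|_p+|e'|_p\le gV$. Furthermore,
$$e^+=A_pe'+\big(A_p+B_pK_{\bar\sigma(k)}-F_{\bar\sigma(k)}\big)z',$$
and the bracket vanishes when $\bar\sigma(k)=p$. By subadditivity,
$$V(|e^+|_p,R^+)\le\lambda g^{\xi}V+\big(\delta+C\delta^{-1}\mathbf 1_{\{\bar\sigma(k)\ne p\}}\big)\|z'\|.$$
Define $J=V^\nu+b[z]_{\bar p}^\nu$, where $b=b_1$ if $\bar p=p$ and $b=b_2$ otherwise. Fix $\epsilon>0$ and $\kappa_1<1$ with
$$(1+\epsilon)\lambda^\nu Z+\epsilon\le\kappa_1,\qquad(1+\epsilon)^2a^\nu\le\kappa_1.$$

In the *synchronous stage*, $\bar\sigma(k)=p$. Then
$$J^+\le(1+\epsilon)\lambda^\nu g^{\nu\xi}V^\nu+(C\delta^\nu+b_1a^\nu)[z']_p^\nu,\qquad[z']_p^\nu\le(1+\epsilon)[z]_p^\nu+CV^\nu,$$
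with $C$ independent of $\delta,b_1,b_2$. Choose $b_1$ with $(1+\epsilon)Cb_1\le\epsilon$, and then $\delta$ with $C\delta^\nu\le\epsilon b_1a^\nu$.

In the *asynchronous stage*, $\bar\sigma(k)\ne p$. Then $\xi=0$, $z'=z$ and $\bar\sigma(k)=\bar p$, so
$$J^+\le(1+\epsilon)\lambda^\nu V^\nu+(C_\delta+b_2a^\nu)[z]_{\bar p}^\nu.$$

Choose $b_2$ so large that $C_\delta+b_2a^\nu\le\kappa_1b_2$ and $b_1[\cdot]_p^\nu\le b_2[\cdot]_{p'}^\nu$ for all $p,p'$. In both stages,
$$J^+\le\big((1+\epsilon)\lambda^\nu g^{\nu\xi}+\epsilon\big)V^\nu+\kappa_1b[z]_{\bar p}^\nu.$$
Hence $\mathbb E[J^+\mid\mathcal F_k]\le\kappa_1J$. A switch multiplies $J$ by at most a constant $\mu$, and $k$ steps contain at most $1+k/\tau_d$ switches. Take $\tau_d$ with $\kappa:=\mu^{1/\tau_d}\kappa_1<1$. With $Y=\|x\|+\|z\|$, we have $Y^\nu\le CJ$ and $J(0)\le Cr^\nu$. Therefore
$$\mathbb E\,Y(k)^\nu\le C\kappa^kr^\nu.\tag{D.1}$$
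This proves the theorem for $\nu=2$.

**Step 2: A coarse bound for the two-phase controller.** Call the loop *locked* if Phase 2 has begun, $z=x$ and $\bar p=p$. Define
$$W=\begin{cases}[z]_p^2&\text{if locked},\\ d_1|x|_p^2+d\,[z]_{\bar p}^2&\text{otherwise},\end{cases}$$
where $d=d_2\ge1$ if $\bar p=p$ and $d=d_3$ otherwise. Then $W\asymp Y^2$, and the second formula is always an upper bound for $W$.

A locked loop stays locked until the next switch, and $W^+\le a^2W$. In an unlocked loop, a packet outside $\mathcal B$ locks it and gives $W^+\le C|x|_p^2$.

In every other case, $z'$ is a convex combination of $z$ and a point of $\mathcal B$, and a genuine packet implies $x\in\mathcal B$. Thus
$$|x^+|_p\le\lambda\mathbf 1_{\{\xi\ge0\}}|x|_p+C(\|z\|+\gamma),\qquad[z^+]_{\bar\sigma(k)}\le a[z]_{\bar\sigma(k)}+C\gamma.$$
Take $\epsilon$ with $(1+\epsilon)\max\{q\lambda^2,a^2\}<1$. For an unlocked loop, these bounds combine to
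$$W^+\le\big(C+(1+\epsilon)d_1\lambda^2\mathbf 1_{\{\xi\ge0\}}\big)|x|_p^2+Cd_1\|z\|^2+(1+\epsilon)a^2d^+[z]_{\bar\sigma(k)}^2+C'\gamma^2,$$
where only $C'$ depends on the weights. Here either $(d^+,\bar\sigma(k))=(d,\bar p)$, or $d^+=d_2$ and $d=d_3$. Choosing $d_1$, then $d_2$, then $d_3$ large enough gives
$$\mathbb E[W^+\mid\mathcal F_k]\le\kappa_2W+C\gamma^2,\qquad\kappa_2<1.$$
A switch multiplies $W$ by at most a constant. After enlarging $\tau_d$, iteration yields
$$\mathbb E\big[Y(k)^2\mid\mathcal F_j\big]\le C\big(Y(j)^2+\gamma^2\big)\qquad\text{for all }k\ge j.\tag{D.2}$$

**Step 3: Combination.** Let $T\ge1$ be the first time with $Y(T)>\gamma$. All packets before $T$ lie in $\mathcal B$. So $Y(T)\le C\gamma$, and the loop agrees with that of Step 1 up to and including time $T$. By (D.1),
$$\mathbb E\big[Y(k)^\nu;\,T\ge k\big]\le C\kappa^kr^\nu.$$
Markov's inequality gives $\mathbb P(T=k)\le C\kappa^k(r/\gamma)^\nu$, and so $\mathbb P(T<\infty)\le C(r/\gamma)^\nu$. Applying (D.2) on each event $\{T=j\}$ with $j\le k$,
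$$\mathbb E\|x(k)\|^2\le\gamma^{2-\nu}\,\mathbb E\big[Y(k)^\nu;\,T>k\big]+C\gamma^2\,\mathbb P(T\le k)\le Cr^\nu\gamma^{2-\nu}.\qquad∎$$
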